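\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\lambda_{\mathrm{in}}}
\newcommand{\lout}{\lambda_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\polylog}{polylog}

\title{Linear-Size Coresets for the Geometric Transportation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a transportation instance on $n$ red and blue points in $\reals^d$, for constant $d$, under an $L_p$ metric. A \emph{$k$-point modification} changes the supply or demand at $k$ arbitrary locations, by arbitrary amounts, and keeps the instance balanced. We ask how much of the instance must be remembered in order to know the optimal cost after every such modification. For each fixed $\eps>0$ we prove the following.
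\begin{itemize}
\item The points in a cube can be replaced by $O(1)$ points so that the optimal cost changes by a factor of at most $1\pm\eps$, whatever lies outside the doubled cube.
\item Every instance has a \emph{coreset} of $O(k)$ points in $\reals^d$ that preserves the optimal cost within $1\pm\eps$ under all $k$-point modifications at once. Its size does not depend on $n$, the supplies, or the spread. For the Euclidean metric it can be built in near-linear expected time.
\item A summary of $k\cdot2^{O(\eps^{-2d})}$ words answers the same queries. With near-linear extra storage it also returns a near-optimal solution in implicit form.
\end{itemize}
\end{abstract}

\section{Introduction}

An instance of the geometric transportation problem has red points $R$ and blue points $B$ in $\reals^d$, $n$ distinct points in all. Red points have positive integer supplies, blue points have positive integer demands, and the two totals agree. We record the instance as a single function $\lambda$, equal to the supply on $R$, to minus the demand on $B$, and to zero elsewhere. More generally, a \emph{charge} is a finitely supported real function on $\reals^d$ whose values sum to zero. A \emph{transportation map} ships the positive part of a charge to its negative part and pays $\dist(r,b)$ per unit, where $\dist$ is an $L_p$ metric. We write $\|\lambda\|$ for the minimum cost, also known as the earth mover's distance. The dimension $d$ is constant, $U$ is the largest supply or demand, and $\Phi$ is the spread of $R\cup B$.

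Agarwal, Fox, Panigrahi, Varadarajan, and Xiao~\cite{AFPVX} gave subquadratic approximation algorithms for this problem. Near-linear approximation schemes followed, due to Khesin, Nikolov, and Paramonov~\cite{KNP} and to Fox and Lu~\cite{FL}. The first algorithm of~\cite{AFPVX} ships what it can inside each cell of a random grid. It then shows the rest of the instance a single point per cell, which carries the cell's excess. This loses a constant factor. It also raises a question: how many points must a cell show if almost nothing is to be lost?

The same question can be asked of a whole instance. A \emph{$k$-point modification} is a charge $\nu$ with at most $k$ points in its support. It may open new depots, cancel existing points, or move any amount of supply. We call a charge $\lambda'$ a \emph{$(k,\eps)$-coreset} of $\lambda$ if
\[
(1-\eps)\|\lambda+\nu\|\le\|\lambda'+\nu\|\le(1+\eps)\|\lambda+\nu\|
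\qquad\text{for every $k$-point modification $\nu$.}
\]
The difficulty is that very short pairs have long-range effects. Place $n$ unit points at spacing $1/n$ along $[0,1)$, alternately red and blue, and add supply $x\in[0,1]$ at $1$ and demand $x$ at $0$. The cost stays $1/2$, because the new flow undoes existing shipments along half of its route. Treating the short pairs as a fixed expense predicts $1/2+x$. Averaging them into one long pair predicts $|1/2-x|$. In higher dimensions such chains can form networks at any number of scales.

Coresets are well understood when the stored points have one color and the query supplies the other. That is the setting of capacitated $k$-median; see Cohen-Addad and Li~\cite{CL}, Braverman et al.~\cite{BCJ}, and Prabhu et al.~\cite{PSSW}. There, sizes polynomial in $k$ and $1/\eps$ are known. Each point travels directly to a query point, so the effect above does not occur. For two colors, the planar linear sketches of Andoni, Do Ba, Indyk, and Woodruff~\cite{ADIW} give a constant-factor approximation in space polynomial in the spread. The closest earlier work is that of Andoni, Nikolov, Onak, and Yaroslavtsev~\cite{ANOY}. They summarize a cell by a table of costs indexed by the flows through a net, and the size of that table grows with $n$. We know of no earlier $(1+\eps)$-coreset for two-colored instances whose size is independent of $n$.

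\paragraph{Our results.}
Section~\ref{sec:cell} treats one cell. For fixed $\eps$, constantly many points can stand in for everything in a cube, against every outside instance that leaves a moat around it (Theorem~\ref{thm:cell}).

Section~\ref{sec:coreset} contains the main result: every instance has a $(k,\eps)$-coreset with $O(k)$ points (Theorem~\ref{thm:coreset}). The guarantee is relative even when the modification cancels nearly all of the cost. The linear dependence on $k$ is optimal, since if $\lambda$ has $k$ points then $\nu=-\lambda$ forces $\lambda'=\lambda$. For the Euclidean metric, the cost after any $k$-point modification can therefore be estimated in $O(k\polylog k)$ time from $O(k)$ words. Any optimization over such modifications, for example placing $k$ depots, can be run on the coreset.

The constants in these two theorems come from a compactness argument, and we have no explicit bound on how they depend on $\eps$. Section~\ref{sec:oracle} gives a summary with the explicit size $k\cdot2^{O(\eps^{-2d})}$, at the price that the summary is no longer a point set (Theorem~\ref{thm:oracle}). It also recovers solutions. We do not know whether a polynomial dependence on $1/\eps$ is possible.

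Several ingredients are borrowed. Moats and the split into internal and external parts come from~\cite{AFPVX}, and tables on portals from Arora~\cite{Arora} and from~\cite{ANOY}. Replacing a piece by a representative from a finite list follows protrusion replacement in kernelization~\cite{BFLPST}. Lemma~\ref{lem:shell} is in the spirit of Kalton's decomposition of Lipschitz-free spaces into annuli~\cite{Kalton}. Lemma~\ref{lem:sparse} combines the greedy selection of Mettu and Plaxton~\cite{MP} with Whitney's decomposition~\cite[Ch.~VI]{Stein}.

\section{A Constant-Size Replacement for a Cell}
\label{sec:cell}

We first show that the outside sees the contents of a cube through finitely many numbers, up to a small error. We then choose a small point set that has nearly the same numbers.

\subsection{Definitions}

Let $\one_x$ be the unit mass at $x$. A \emph{dipole} is a charge $a(\one_r-\one_b)$ with $a>0$ and $r\ne b$, and its cost is $a\dist(r,b)$. A \emph{routing} of a charge is a list of dipoles that sum to it. Shortcutting turns a routing into a transportation map of no larger cost. So $\|\lambda\|$ is the least cost of a routing, and $\|\cdot\|$ is a norm. By linear programming duality,
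\[
\|\lambda\|=\max\{\langle\lambda,f\rangle: f\text{ is $1$-Lipschitz for }\dist\},
\qquad \langle\lambda,f\rangle=\sum_x\lambda(x)f(x).
\]
We write $|x|$ for the $L_\infty$ norm of a point, so that $|x-y|\le\dist(x,y)\le d|x-y|$. For a charge we put $|\zeta|_1=\sum_x|\zeta(x)|$. Cubes are axis-parallel, and $cQ$ is $Q$ scaled by $c$ about its center. The parameter $\eta>0$ is sufficiently small in terms of $d$, and $1/\eta$ is an integer. In each theorem we take $\eta=\Theta(\eps)$. The notation $O(\cdot)$ hides dependence on $d$ only, while $O_\eps(\cdot)$ may also depend on $\eps$ and the metric.

Running times are stated for the Euclidean metric on a real RAM. They use the theorem of Fox and Lu~\cite{FL}: for a real-valued charge on $m$ points of $\reals^d$, a $(1+\eps)$-approximate transportation map can be computed deterministically in $m\,\eps^{-O(d)}\polylog m$ time.

Fix a closed cube $Q$ of side $s$ and a \emph{budget} $w>0$. The \emph{core} of $Q$ is $(1-2\eta)Q$. Let $o_Q$ be the lowest vertex of $Q$. A \emph{content} of $Q$ is a charge supported on the core together with $o_Q$. Fix a set $P\subset\partial Q$ of $O(\eta^{-2(d-1)})$ \emph{portals} such that each point of $\partial Q$ is within distance $\eta^2s$ of one. We use the same pattern in every cube. A \emph{test charge} is a charge $\zeta$ on $P$ whose values are integer multiples of $\eta w/(s|P|)$ and which satisfies $|\zeta|_1\le2w/(\eta^2s)$. There are $2^{O(\eta^{-2d})}$ test charges, and $0$ is one of them. A \emph{table} for a content $\alpha$ is a function $A$ on the test charges such that
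\[
\bigl|A(\zeta)-\|\alpha+\zeta\|\bigr|\le4\eta w\qquad\text{for every test charge }\zeta .
\]

\subsection{Cost analysis}

\begin{lemma}\label{lem:round}
Let $\alpha$ be a content with $\|\alpha\|\le2w$. For every charge $\zeta$ on $\partial Q$ there is a test charge $\bar\zeta$ such that
\[
\|\alpha+\bar\zeta\|+\|\zeta-\bar\zeta\|\le\|\alpha+\zeta\|+O(\eta w+\eta^2s|\zeta|_1).
\]
\end{lemma}
\begin{proof}
If $|\zeta|_1>w/(\eta^2s)$, take $\bar\zeta=0$. The left side is then at most $\|\alpha+\zeta\|+2\|\alpha\|$, and $2\|\alpha\|\le4\eta^2s|\zeta|_1$.

Otherwise, move each point of $\zeta$ to its nearest portal, at cost at most $\eta^2s|\zeta|_1$. Round the values at all portals but one to multiples of $\eta w/(s|P|)$, and give the last portal the value that restores balance. This moves at most $\eta w/s$ units, at cost at most $d\eta w$. The result $\bar\zeta$ is a test charge, and the left side is at most $\|\alpha+\zeta\|+2\|\zeta-\bar\zeta\|$.
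\end{proof}

Now take cubes $Q_1,\dots,Q_m$ with disjoint interiors, sides $s_i$, budgets $w_i$, and tables $A_i$. For a charge $\xi$ define
\begin{equation}\label{eq:val}
\val(\xi)=\min_q\ \Bigl\|\xi-\sum_i\sum_\zeta q_{i\zeta}\,\zeta\Bigr\|+\sum_i\sum_\zeta q_{i\zeta}A_i(\zeta),
\end{equation}
where each $q_i$ ranges over probability vectors on the test charges of $Q_i$. This number depends on the tables but not on the contents.

\begin{lemma}\label{lem:val}
Suppose that $A_i$ is a table for a content $\alpha_i$ of $Q_i$ with $\|\alpha_i\|\le2w_i$, and that $\xi$ has no point in the interior of any $Q_i$. Then
\[
\Bigl|\val(\xi)-\bigl\|\xi+\textstyle\sum_i\alpha_i\bigr\|\Bigr|=O(\eta)\bigl(\|\xi\|+\textstyle\sum_iw_i\bigr).
\]
\end{lemma}
\begin{proof}
For every $q$ we have
\[
\xi+\sum_i\alpha_i=\Bigl(\xi-\sum_{i,\zeta}q_{i\zeta}\zeta\Bigr)+\sum_{i,\zeta}q_{i\zeta}(\alpha_i+\zeta).
\]
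Hence $\|\xi+\sum_i\alpha_i\|\le\val(\xi)+4\eta\sum_iw_i$.

For the other direction, draw an optimal map for $\xi+\sum_i\alpha_i$ as a set of weighted segments. Any endpoint in the interior of $Q_i$ lies in its core. If a segment has exactly one endpoint in that core, cut it at the first point of $\partial Q_i$ met from that endpoint. A segment may be cut once from each end. The two end pieces do not overlap, because the interiors of the cubes are disjoint. Assign to $Q_i$ the pieces that have an endpoint in its core, and let $L_i$ be their cost. Let $L_0$ be the cost of the remaining pieces. Then $L_0+\sum_iL_i=\|\xi+\sum_i\alpha_i\|$.

The pieces of $Q_i$ route a charge $\alpha_i+\zeta_i$, where $\zeta_i$ is a charge on $\partial Q_i$. The remaining pieces route $\xi-\sum_i\zeta_i$. A piece from the core to the boundary has length at least $\eta s_i$, so such pieces carry at most $L_i/(\eta s_i)$ units in total. This also bounds $|\alpha_i(o_{Q_i})|$, which is the absolute net supply of the core. Thus $|\zeta_i|_1\le2L_i/(\eta s_i)$.

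Let $q_i$ be concentrated on the test charge $\bar\zeta_i$ given by Lemma~\ref{lem:round}. Then
\[
\val(\xi)\le L_0+\sum_i\bigl(\|\zeta_i-\bar\zeta_i\|+\|\alpha_i+\bar\zeta_i\|+4\eta w_i\bigr)
\le L_0+\sum_i\bigl(L_i+O(\eta)(w_i+L_i)\bigr).
\]
Finally, $\sum_iL_i\le\|\xi\|+2\sum_iw_i$.
\end{proof}

\subsection{Choosing a replacement}

\begin{lemma}\label{lem:library}
Let $\alpha$ be a content with $\|\alpha\|\le w$, and suppose that $A(\zeta)$ is within $\eta w$ of $\|\alpha+\zeta\|$ for every test charge $\zeta$. From $A$ one can find, in $O_\eps(1)$ time, a content $\alpha'$ with $O_\eps(1)$ points such that $\|\alpha'\|\le2w$ and $A$ is a table for $\alpha'$.
\end{lemma}
\begin{proof}
By translating, and by scaling lengths and masses, assume that $Q=[0,1]^d$ and $w=1$. The \emph{signature} of a content $\alpha$ is the vector $(\|\alpha+\zeta\|)_\zeta$. We compare signatures in the maximum norm. The signatures of contents of norm at most $1$ form a bounded subset of a finite-dimensional space. Each is a limit of signatures of contents with rational points and values. So there is a finite list of rational contents whose signatures come within $\eta$ of all of them.

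Enumerate the rational contents in a fixed order, and compute each signature to within $\eta$. Stop at the first content $\alpha'$ whose computed signature is within $3\eta$ of $A$. Some member of the finite list passes this test. Hence the running time and the size of $\alpha'$ are bounded independently of $\alpha$. The true signature of $\alpha'$ is within $4\eta$ of $A$. Taking $\zeta=0$ gives $\|\alpha'\|\le1+5\eta\le2$.
\end{proof}

\begin{theorem}\label{thm:cell}
Let $\lin$ be a finitely supported real function on a cube $Q$, and let $\eps\in(0,1)$. There is a function $\lin'$ on $O_\eps(1)$ points of $2Q$, with the same sum, that has the following property. If $\lout$ has no point in the interior of $2Q$ and $\lin+\lout$ is a charge, then $\|\lin'+\lout\|$ is within a factor $1\pm\eps$ of $\|\lin+\lout\|$.
\end{theorem}
\begin{proof}
Let $e$ be the sum of $\lin$ and let $o=o_{2Q}$. Then $\alpha=\lin-e\one_o$ is a content of $2Q$. We may assume that $w=\|\alpha\|$ is positive. Take $\alpha'$ from Lemma~\ref{lem:library} and set $\lin'=\alpha'+e\one_o$. Apply Lemma~\ref{lem:val} to $\alpha$ and to $\alpha'$, with their common table and with $\xi=\lout+e\one_o$. The two costs differ by $O(\eta)(\|\xi\|+w)$, and $\|\xi\|\le\|\lin+\lout\|+w$.

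It remains to bound $w$. Let $s$ be the side of $Q$. Let $\chi$ be an $O(1/s)$-Lipschitz function into $[0,1]$ that equals $1$ on $Q$ and $0$ outside $2Q$. Let $f$ be an optimal dual function for $\alpha$ with $f(o)=0$. Then $\chi f$ is $O(1)$-Lipschitz, so $w=\langle\lin+\lout,\chi f\rangle=O(\|\lin+\lout\|)$.
\end{proof}

\section{A Linear-Size Coreset}
\label{sec:coreset}

We would like to cut the instance into cubes so cheap that any $k$ of them can be ignored, and then replace each cube. With unbounded spread this can take too many cubes, since the cost may be spread over many scales around one point. We therefore use two kinds of pieces. There are $O_\eps(k)$ cubes. There are also arbitrarily many shells, but each shell contributes a fixed amount unless the query has a point inside it.

Sections~\ref{sub:build} and~\ref{sub:cost} start from a routing of a charge $\lambda$ of cost $\mu$, and they achieve additive error $O(\eta)(\mu+\|\nu\|)$. Section~\ref{sub:relative} makes the error relative, and Section~\ref{sub:time} bounds the running time.

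\subsection{The construction}
\label{sub:build}

Set $\Lambda=\eta^{-4/\eta}$.

\paragraph{Landmarks.}
Translate the endpoints of the routing into one half-open dyadic cube. Give each point a weight equal to the total cost of the dipoles that have it as an endpoint. The weights sum to $2\mu$. Call a half-open dyadic cube \emph{heavy} if its weight exceeds $\eta\mu/(k\Lambda^d)$. Subdivide down to a level where each cube holds at most one endpoint, and choose one endpoint in each minimal heavy cube. The chosen points form the set $T$ of \emph{landmarks}. Minimal heavy cubes are disjoint, so $|T|\le2k\Lambda^d/\eta$. Every heavy dyadic cube contains a landmark. Put $\rho(x)=\min_{t\in T}|x-t|$.

\paragraph{Scales.}
Choose $\theta\in[0,1)$ uniformly at random, and set $\sigma_j=\Lambda^{j+\theta}$ for $j\in\mathbb Z$. \emph{Band} $j$ is the interval
\[
I_j=[\eta^{-2}\sigma_j,\ \eta^2\sigma_{j+1}].
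\]
The number $0$ forms band $-\infty$. A fixed positive number lies in no band with probability $\eta$. For each $j$, take a uniformly shifted grid of side $\sigma_j$.

Let $N_j=T$ when $\sigma_j$ is smaller than all $L_\infty$ distances within $T$. From there upward, let $N_{j+1}$ be a maximal subset of $N_j$ whose pairwise $L_\infty$ distances exceed $\sigma_{j+1}$. Every landmark is within $2\sigma_j$ of $N_j$. Call $t\in N_j$ \emph{crowded} at level $j$ if $|t-t'|\le\sigma_{j+1}$ for some other $t'\in N_j$, and \emph{lonely} otherwise.

\begin{observation}\label{obs:crowded}
There are $O(|T|)$ pairs $(j,t)$ such that $t$ is crowded at level $j$.
\end{observation}
\begin{proof}
A crowded point either lies in $N_j\setminus N_{j+1}$ or is within $\sigma_{j+1}$ of a point of that set. By packing, any point has $O(1)$ points of $N_{j+1}$ that close to it. So level $j$ contributes $O(|N_j|-|N_{j+1}|)$, and the sum telescopes.
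\end{proof}

\paragraph{Sorting the dipoles.}
Consider a dipole with endpoints $r$ and $b$. Discard it if one of the numbers $|r-b|$, $\rho(r)$, $\rho(b)$ lies in no band. Otherwise its \emph{level} $j$ is the largest of their three band indices. The dipole is \emph{long} if $|r-b|\in I_j$, and \emph{short} otherwise. An endpoint $x$ is \emph{high} if $\rho(x)\in I_j$, and \emph{low} otherwise. A short dipole has $|\rho(r)-\rho(b)|\le\eta^2\sigma_j$, so both of its endpoints are high.

The \emph{anchor} of the dipole is any $t\in N_j$ with $|r-t|\le\eta^2\sigma_{j+1}+2\sigma_j$. Both endpoints are within $3\eta^2\sigma_{j+1}$ of $t$. Move each low endpoint to a point of $N_j$ within $3\sigma_j$ of it. Then distinguish three cases.
\begin{enumerate}
\item If $t$ is lonely, add the dipole to a charge $\gamma_{j,t}$. In this case any low endpoint has been moved to $t$. At least one endpoint is high, since a dipole with two low endpoints would be long and yet have $|r-b|\le6\sigma_j$.
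\item If $t$ is crowded and the dipole is long, move each high endpoint to a vertex of its cube in grid $j$. Add the dipole to the \emph{external charge} $\beta$.
\item If $t$ is crowded and the dipole is short, check whether both endpoints lie in the core of one cube $Q$ of grid $j$. If so, add it to a content $\alpha_Q$. If not, discard it.
\end{enumerate}
Given $\theta$, a discard in case 3 requires $r$ to be within $2\eta\sigma_j$ of a grid hyperplane, which has probability $O(\eta)$. So the expected cost of all discarded dipoles is $O(\eta)\mu$. We repeat the random choices until the discarded cost is at most twice this bound.

A cube of grid $j$ is \emph{active} if it was used in case 2 or received a dipole in case 3. Its budget $w_Q$ is the total cost of the dipoles in $\alpha_Q$. To each $\gamma_{j,t}$ we attach the \emph{shell}
\[
S_{j,t}=\{y:4\sigma_j<|y-t|<\sigma_{j+1}/4\}.
\]

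\paragraph{The output.}
For each $Q$ with $w_Q>0$, compute a table $A_Q$ for $\alpha_Q$ with error at most $\eta w_Q$, and obtain $\alpha'_Q$ from Lemma~\ref{lem:library}. Compute a $(1+\eta)$-approximation $c$ of $\sum\|\gamma_{j,t}\|$. Form $k/\eta$ dipoles $\gamma'_i=(\eta c/k)(\one_{t_i}-\one_{t_i+e_1})$, where $e_1$ is the first unit vector. Choose the points $t_i$ so far away that the balls $|y-t_i|\le1/\eta$ avoid each other, the landmarks, and the active cubes. The shell of $\gamma'_i$ is $\{y:\eta<|y-t_i|<1/\eta\}$. The output is
\[
\lambda'=\beta+\sum_Q\alpha'_Q+\sum_i\gamma'_i .
\]

\subsection{Cost analysis}
\label{sub:cost}

\begin{lemma}\label{lem:pieces}
The pieces have the following properties.
\begin{enumerate}[A.]
\item $\|\lambda-\beta-\sum\alpha_Q-\sum\gamma_{j,t}\|=O(\eta)\mu$, and the dipoles in all the pieces together cost at most $2\mu$.
\item There are $O(k\Lambda^{2d}/\eta)$ active cubes, and $\beta$ has $O(k\Lambda^{2d}/\eta)$ points.
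\item The dipoles in any one $\alpha_Q$ or $\gamma_{j,t}$ cost $O(\eta\mu/k)$ in total.
\item The shells $S_{j,t}$ are pairwise disjoint and miss the active cubes. The active cubes have disjoint interiors. No landmark and no point of $\beta$ lies in a shell or in the interior of an active cube.
\end{enumerate}
\end{lemma}
\begin{proof}
A. Only endpoints of long dipoles move. They move by $O(\sigma_j)$, which is an $O(\eta^2)$ fraction of the length of the dipole. The discarded dipoles cost $O(\eta)\mu$.

B. An active cube of level $j$ lies within $\sigma_{j+1}$ of a crowded point of $N_j$. So each crowded pair accounts for $O(\Lambda^d)$ cubes, and Observation~\ref{obs:crowded} applies. The points of $\beta$ are landmarks and vertices of active cubes.

C. For a piece of level $j$, there is one $t\in N_j$ such that every dipole of the piece has an unmoved endpoint in
\[
\{y:\rho(y)\ge\eta^{-2}\sigma_j,\ |y-t|\le\sigma_{j+1}\}.
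\]
This set meets $O(\Lambda^d)$ dyadic cubes with side in $(\sigma_j/2,\sigma_j]$. None of them contains a landmark, so none is heavy. The set therefore has weight $O(\eta\mu/k)$.

D. We claim that every point $y$ of a shell or an active cube of level $j$ satisfies
\begin{equation}\label{eq:range}
2\sigma_j<\rho(y)<\sigma_{j+1}/4 .
\end{equation}
For an active cube this holds because $y$ is within $\sigma_j$ of a high endpoint. For $S_{j,t}$ the upper bound is immediate. Since $t$ is lonely, each landmark is either within $2\sigma_j$ of $t$ or farther than $\sigma_{j+1}-2\sigma_j$ from it, and this gives the lower bound.

By \eqref{eq:range}, these regions contain no landmarks, and regions of different levels are disjoint. Within level $j$, a lonely point is farther than $\sigma_{j+1}$ from the rest of $N_j$. Each shell lies within $\sigma_{j+1}/4$ of its lonely center, and each active cube lies within $\sigma_{j+1}/4$ of a crowded point. So the shells of level $j$ miss each other and the active cubes. Finally, the active cubes of one level belong to one grid.
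\end{proof}

The next lemma shows that a shell does not interact with the rest of the instance. This holds even when shells are nested and flow passes through them.

\begin{lemma}\label{lem:shell}
Let $S_i=\{y:a_i<|y-t_i|<b_i\}$ be pairwise disjoint shells, none of which contains any center $t_l$. Let $\gamma_i$ be a charge supported on $\{t_i\}\cup C_i$, where $C_i=\{y:a_i/\eta\le|y-t_i|\le\eta b_i\}$. If $\xi$ is a charge with no point in any shell, then
\[
\bigl\|\xi+\textstyle\sum_i\gamma_i\bigr\|\le\|\xi\|+\sum_i\|\gamma_i\|\le(1+O(\eta))\bigl\|\xi+\sum_i\gamma_i\bigr\|.
\]
\end{lemma}
\begin{proof}
The left inequality is the triangle inequality. For the right one, take optimal dual functions $f$ for $\xi$ and $f_i$ for $\gamma_i$, shifted so that $f_i(t_i)=f(t_i)$. Let $Z$ be the complement of the shells. Define $F=f$ on $Z$ and $F=f_i$ on $C_i$. Then $\langle\xi+\sum_i\gamma_i,F\rangle=\|\xi\|+\sum_i\|\gamma_i\|$. So it suffices to bound the Lipschitz constant of $F$.

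Let $x\in C_i$ and $y\notin S_i$. One of $\dist(x,t_i)$ and $\dist(y,t_i)$ is at most $d\eta$ times the other. Hence
\[
\dist(x,t_i)+\dist(t_i,y)\le L\dist(x,y),\qquad L=\frac{1+d\eta}{1-d\eta}.
\]
If $y\in Z$, comparing both values with $F(t_i)$ gives $|F(x)-F(y)|\le L\dist(x,y)$. If $y\in C_l$ with $l\ne i$, apply that case to $y$ and $t_i\in Z$. This gives
\[
|F(x)-F(y)|\le\dist(x,t_i)+L\dist(t_i,y)\le L^2\dist(x,y).
\]
Thus $F$ is $L^2$-Lipschitz.
\end{proof}

For a $k$-point modification $\nu$, set
\[
\est(\nu)=\val(\beta+\nu)+c.
\]
Here \eqref{eq:val} is taken over the cubes with $w_Q>0$ whose interiors contain no point of $\nu$.

\begin{lemma}\label{lem:additive}
The charge $\lambda'$ has $O_\eps(k)$ points. For every $k$-point modification $\nu$, both $\|\lambda+\nu\|$ and $\|\lambda'+\nu\|$ are within $O(\eta)(\mu+\|\nu\|)$ of $\est(\nu)$.
\end{lemma}
\begin{proof}
The size bound follows from Lemmas~\ref{lem:library} and~\ref{lem:pieces}B. By Lemma~\ref{lem:pieces}A, every norm below is $O(\mu+\|\nu\|)$.

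Replace $\lambda$ by the sum of its pieces. Delete each $\gamma_{j,t}$ whose shell contains a point of $\nu$, and each $\alpha_Q$ whose cube has a point of $\nu$ in its interior. By Lemma~\ref{lem:pieces}D at most $k$ pieces are deleted. By parts A and C, the norm has so far changed by $O(\eta)\mu$.

Let $\xi$ be the sum of $\beta$, $\nu$, and the remaining $\alpha_Q$. It has no point in the remaining shells. A high endpoint $x$ of a dipole in $\gamma_{j,t}$ satisfies $\eta^{-2}\sigma_j\le|x-t|\le3\eta^2\sigma_{j+1}$, so Lemma~\ref{lem:shell} applies. The norms of the remaining $\gamma_{j,t}$ sum to $c\pm O(\eta)\mu$. Hence $\|\lambda+\nu\|$ equals $\|\xi\|+c$ up to the stated error. By Lemma~\ref{lem:val}, $\|\xi\|$ equals $\val(\beta+\nu)$ up to the same error.

The argument for $\lambda'$ is the same. Each $\alpha'_Q$ has the table $A_Q$ and norm at most $2w_Q$. Each $\gamma'_i$ has norm $O(\eta\mu/k)$, and these norms sum to $c$.
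\end{proof}

\subsection{From additive to relative error}
\label{sub:relative}

A modification may cancel almost all of $\|\lambda\|$. We therefore set aside, and store exactly, the part of $\lambda$ that can be cancelled. From now on $\lambda$ is the input instance. We assume $n\ge2k$, since otherwise $\lambda$ is its own coreset.

\begin{lemma}\label{lem:sparse}
There is a charge $\lambda_0$ on at most $2k$ input points such that $\|\lambda-\lambda_0\|=O(\|\lambda+\nu\|)$ for every $k$-point modification $\nu$.
\end{lemma}
\begin{proof}
We give a construction that can be carried out quickly. For a cube $W$, let $\kappa(W)$ be the maximum of $\langle\lambda,f\rangle$ over $1$-Lipschitz functions $f$ that vanish outside $W$. A sum of such functions over disjoint cubes is again $1$-Lipschitz. Therefore
\begin{equation}\label{eq:pack}
\sum_i\kappa(W_i)\le\|\lambda+\nu\|\qquad\text{if the $W_i$ are disjoint and contain no point of $\nu$.}
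\end{equation}

\emph{Estimating $\kappa$.} Let $W$ be a dyadic cube of side $s$, and let $o$ be a vertex of $3W$. Let $\chi$ be an $O(1/s)$-Lipschitz function into $[0,1]$ that equals $1$ on $3W$ and $0$ outside $9W$. Put $\lambda_W=\chi\lambda-\langle\lambda,\chi\rangle\one_o$. If $f$ vanishes outside $3W$, then $\langle\lambda,f\rangle=\langle\lambda_W,f\rangle$. If $f$ is $1$-Lipschitz with $f(o)=0$, then $\langle\lambda_W,f\rangle=\langle\lambda,\chi f\rangle$ and $\chi f$ is $O(1)$-Lipschitz. So the cost $\tilde\kappa(W)$ of a $2$-approximate map for $\lambda_W$ satisfies
\[
\kappa(3W)\le\tilde\kappa(W)=O(\kappa(9W)).
\]

\emph{Choosing the support.} Given $\delta>0$, consider the dyadic cubes that have $\tilde\kappa(W)\ge\delta$ and side at most the diameter of the input. Scan them by increasing side. Select $W$ if $9W$ misses $9W'$ for every $W'$ selected earlier, and in that case pick an input point in $9W$.

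For large $\delta$ nothing is selected. Let $\ell$ be the smallest $L_\infty$ distance between input points. If $\delta\le\ell/200$, then every input point $x$ is picked. Indeed, the dyadic cube $W\ni x$ with side $s\in(\ell/200,\ell/100]$ has $\kappa(3W)\ge s$. So some picked point is within $18s$ of $x$, and it must be $x$.

Hence there is a power of two $\delta$ such that fewer than $2k$ cubes are selected at $\delta$ and at least $2k$ are selected at $\delta/2$. Among the latter, at least $k$ have $9W$ free of points of $\nu$. By \eqref{eq:pack},
\begin{equation}\label{eq:delta}
k\delta=O(\|\lambda+\nu\|).
\end{equation}
Let $T_0$ consist of the points picked at $\delta$ together with one arbitrary input point. Every cube $W$ scanned at $\delta$ has a point of $T_0$ in $27W$.

\emph{Choosing the values.} Let $\mathcal W$ be the family of maximal dyadic cubes with $27W\cap T_0=\emptyset$. It tiles $\reals^d\setminus T_0$. If $W\in\mathcal W$ has side $s$, then every point of $3W$ is at distance between $12s$ and $O(s)$ from $T_0$. So cubes whose triples meet have comparable sides, and each triple meets $O(1)$ others. Normalizing tent functions gives a partition of unity $(\chi_W)$ on $\reals^d\setminus T_0$ in which $\chi_W$ is $O(1/s)$-Lipschitz and vanishes outside $3W$.

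Moreover, $\kappa(3W)<\delta$ for all $W\in\mathcal W$. Otherwise $3W$ would contain an input point, so $s$ would be at most the diameter. Then $W$ would have been scanned, and $27W$ would meet $T_0$.

Choose $t_W\in T_0$ within $O(s)$ of $W$, and define
\[
\lambda_0=\lambda|_{T_0}+\sum_{W\in\mathcal W}\langle\lambda,\chi_W\rangle\one_{t_W}.
\]
For a $1$-Lipschitz $f$, each function $\chi_W\cdot(f-f(t_W))$ is $O(1)$-Lipschitz. Thus
\[
\langle\lambda-\lambda_0,f\rangle=\sum_W\bigl\langle\lambda,\chi_W\cdot(f-f(t_W))\bigr\rangle\le O(1)\sum_W\kappa(3W).
\]
Split the triples into $O(1)$ families of disjoint cubes. In each family, at most $k$ cubes contain a point of $\nu$, and each of these contributes less than $\delta$. The others contribute at most $\|\lambda+\nu\|$ in total, by \eqref{eq:pack}. Now \eqref{eq:delta} completes the proof.
\end{proof}

Let $\lambda_1=\lambda-\lambda_0$, and take a routing of $\lambda_1$ of cost $\mu\le2\|\lambda_1\|$ whose endpoints are input points. Run the construction of Section~\ref{sub:build} on it, with $3k$ in place of $k$, to obtain $\lambda'_1$. The coreset is $\lambda_0+\lambda_1'$.

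For a $k$-point modification $\nu$, the charge $\lambda_0+\nu$ has at most $3k$ points. By Lemma~\ref{lem:additive}, the three numbers $\|\lambda+\nu\|$, $\|\lambda_0+\lambda_1'+\nu\|$, and $\est(\lambda_0+\nu)$ differ by
\begin{equation}\label{eq:final}
O(\eta)\bigl(\mu+\|\lambda_0+\nu\|\bigr)=O(\eta)\bigl(\|\lambda_1\|+\|\lambda+\nu\|\bigr)=O(\eta)\|\lambda+\nu\|.
\end{equation}
The last step is Lemma~\ref{lem:sparse}.

\subsection{An efficient implementation}
\label{sub:time}

In Lemma~\ref{lem:sparse}, the threshold $\delta$ ranges from $\Omega(\ell)$ to $O(\|\lambda\|)$. A cube of side $s$ has $\tilde\kappa(W)=O(nUs)$. So only $O(\log(nU\Phi))$ thresholds and side lengths matter. For each side length, an input point lies in $O(1)$ of the cubes $9W$. The calls to the Fox--Lu algorithm therefore have total size $O(n\log(nU\Phi))$. The scans, and the search for the cubes of $\mathcal W$ around each input point, use orthogonal range queries of polylogarithmic cost.

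In Section~\ref{sub:build}, all endpoints and landmarks are input points. So $O(1+\log\Phi)$ levels suffice for the landmarks, the nets, and the bands. Bands, anchors, and crowdedness are defined in the $L_\infty$ norm and are also found by orthogonal range queries. The expected number of repetitions is at most two.

Each dipole enters at most one piece. A table entry is $O(w_Q/\eta^2)$, so a $(1+\Theta(\eta^3))$-approximate map determines it accurately enough. All the tables, and the number $c$, are thus computed in $2^{O(\eta^{-2d})}n\polylog n$ time. Lemma~\ref{lem:library} adds $O_\eps(1)$ time per cube. With \eqref{eq:final}, this proves the main result.

\begin{theorem}\label{thm:coreset}
Let $\lambda$ be a transportation instance in $\reals^d$ under an $L_p$ metric, where $d$ is constant. For every $k\ge1$ and $\eps\in(0,1)$, it has a $(k,\eps)$-coreset of $O_\eps(k)$ points in $\reals^d$. For the Euclidean metric, such a coreset can be computed in $O_\eps(n\polylog(nU\Phi))$ expected time.
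\end{theorem}

\section{An Oracle with Explicit Bounds}
\label{sec:oracle}

Lemma~\ref{lem:library} is the only step without an explicit bound. It can be skipped if the summary need not be a point set.

\subsection{Estimating the cost}

Store $\lambda_0$, $\beta$, $c$, and the active cubes with their budgets and tables. By Lemma~\ref{lem:pieces}B, these take $k\cdot2^{O(\eta^{-2d})}$ words. Given $\nu$, return $\est(\lambda_0+\nu)$, which is accurate by \eqref{eq:final}. The minimum in \eqref{eq:val} is a linear program. Its variables are the $q_{Q\zeta}$ and a flow on the complete directed graph whose vertices are the portals and the points of $\beta+\lambda_0+\nu$.

\subsection{Recovering a solution}

To return solutions as well, keep the following routings from the preprocessing:
\begin{itemize}
\item for each cube $Q$ and test charge $\zeta$, the routing of $\alpha_Q+\zeta$ whose cost is $A_Q(\zeta)$;
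\item the routing of $\gamma=\sum\gamma_{j,t}$ whose cost is $c$;
\item the routing of $\lambda_1-\beta-\sum\alpha_Q-\gamma$ formed by the discarded dipoles and the endpoint moves, whose cost is $O(\eta)\mu$.
\end{itemize}
Let $q$ be an optimal solution of the linear program. At most $3k$ cubes were left out of that program. For each of them, set $q_{Q0}=1$. Then
\[
\lambda+\nu=\Bigl(\lambda_1-\beta-\sum_Q\alpha_Q-\gamma\Bigr)+\gamma+\sum_{Q,\zeta}q_{Q\zeta}(\alpha_Q+\zeta)+\Bigl(\beta+\lambda_0+\nu-\sum_{Q,\zeta}q_{Q\zeta}\zeta\Bigr).
\]
The first three terms are routed by stored routings. The last is routed by the flow of the linear program, which we may take to be supported on a forest. The cubes that were left out contribute $O(\eta)\mu$, by Lemma~\ref{lem:pieces}C. So the total cost is at most $\est(\lambda_0+\nu)+O(\eta)\mu$. By \eqref{eq:final}, this is at most $(1+O(\eta))\|\lambda+\nu\|$.

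\begin{theorem}\label{thm:oracle}
Let $\lambda$ be a Euclidean transportation instance on $n$ points in $\reals^d$, where $d$ is constant. Let $k\ge1$ and $\eps\in(0,1)$. For some $E=2^{O(\eps^{-2d})}$, a summary of $Ek$ words can be built in $En\polylog(nU\Phi)$ expected time with the following property. For every $k$-point modification $\nu$, solving one linear program with $O((Ek)^2)$ variables gives $\|\lambda+\nu\|$ within a factor $1\pm\eps$. With $En\polylog n$ further words, the same program gives a routing of $\lambda+\nu$ of cost at most $(1+\eps)\|\lambda+\nu\|$, as a nonnegative combination of $O(Ek)$ stored routings and dipoles.
\end{theorem}

\end{document}
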